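# The Value of Retuning in Secondary Spectrum Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider spectrum auctions in which each buyer requests a point in the plane for a fixed time interval, and each channel has its own license area and interference radius. We ask by what factor the optimal social efficiency can grow if winners may change channel, at no cost, during their leases. For $m\ge2$ channels with arbitrary license areas and radii in $K$ dyadic classes, we prove that the worst-case factor is
$$\Theta\!\left(\frac{K\log m}{\log (K+1)}\right).$$
Without spatial reuse, it lies between $\log_2 m-1$ and $2\ln m+2$. If the license areas are nested and grow with the radii, it is at most 51. All our upper bounds are attained by a deterministic polynomial-time auction that never retunes. With public locations, this auction is truthful in both values and time intervals.

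## I. Introduction

A secondary spectrum market can sell one channel many times, because buyers who are far apart in space or in time do not interfere. Truthful auctions have been designed for spatial reuse [2], for local license areas [3], and for heterogeneous channels [4]. Sun et al. [1] combine spatial and temporal reuse in a model where channels differ in both license area and interference radius.

The integer program of [1] has a variable for every request, channel and time slice. Its constraints then tie all slices of a winner to a single channel. A frequency-agile radio needs no such tie: it is served as long as it has some channel at every moment. How much social efficiency does the tie cost, and which kind of channel heterogeneity is responsible? We call the ratio of the optima with and without channel changes the *retuning gain*.

Without spatial reuse, this is a question about job migration under restricted assignment. There the gain can be $\Omega(\log m)$ [6], [7]. The upper bounds of [7] are $O(\min\{m,\log n\})$ for $n$ weighted requests, and $2\log_2m+6$ for unit values. To our knowledge, the effect of spatial reuse has not been studied. It changes the problem, since one channel now acts as arbitrarily many machines, shared at a scale set by its radius.

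We prove the following for point requests with fixed intervals and cost-free retuning.

1. Suppose $m\ge2$ and the numbers $\lfloor\log_2R_j\rfloor$, where $R_j$ is the radius of channel $j$, take $K$ values. The worst-case gain is $\Theta(K\log m/\log(K+1))$. The lower bound uses unit values, license areas that are finite unions of disks, and at most two channel changes per request.
2. For $K=m$, the gain can exceed any number below $m$ even when the license areas are concentric disks. These markets have exponentially many requests. This is unavoidable, since the gain is also $O(\log n)$.
3. Without spatial reuse, the gain is at most $2\ln m+2$ for arbitrary values, and it can be at least $\log_2m-1$.
4. If the channels can be ordered so that both radii and license areas are nondecreasing, the gain is at most 51. In particular, different radii alone give only a constant gain.

For the upper bounds, we extract prices for channel time from a greedy auction and charge the retuning optimum to these prices. A maximal inequality does this at a cost of $O(\log m)$ per radius class. To remove the remaining factor $\log K$, we use an entropy argument that lets many classes share one logarithm.

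Section II gives the model and Section III the auction. Sections IV and V prove the upper and lower bounds. Section VI discusses related work, and Section VII concludes.

## II. Preliminaries

### A. Spectrum Market Model

We use the Point model of [1]. A seller leases $m$ channels during $[0,T]$. Channel $j$ has an interference radius $R_j>0$ and a license area $A_j\subseteq\mathbb R^2$, which may consist of several regions.

Request $i$ has a public location $L_i$, a closed interval $I_i\subseteq[0,T]$ of positive length, and a bid $b_i\ge0$. It may use channel $j$ only if $L_i\in A_j$, and these incidences are part of the input. Two requests *conflict on $j$* if their distance is less than $2R_j$. A market has *no spatial reuse* if every two requests conflict on every channel. Two intervals *overlap* if they share more than one point.

A *schedule* selects a set of winners, cuts the interval of each winner into finitely many subintervals, and gives each subinterval a permitted channel. Requests that conflict on $j$ may not use $j$ during overlapping subintervals. The schedule is *fixed* if each winner uses only one channel. Its *social efficiency* is the total value of its winners.

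### B. Problem Formulation

Let $\mathrm{OPT}_{\rm ret}$ and $\mathrm{OPT}_{\rm fix}$ be the optimal social efficiencies over all schedules and over fixed schedules. The retuning gain is $\mathrm{OPT}_{\rm ret}/\mathrm{OPT}_{\rm fix}$.

The *class* of channel $j$ is $\lfloor\log_2R_j\rfloor$. We want to determine $G(m,K)$, the supremum of the gain over markets with at most $m$ channels in at most $K$ classes.

A buyer obtains its value if it is served throughout its true interval, and nothing otherwise. An auction is *truthful* if reporting the true value and interval is a dominant strategy. We use the standard criterion for single-minded buyers [9]. An auction that serves each winner for exactly its reported interval is truthful if two conditions hold:

- a winner still wins after raising its bid or shrinking its interval;
- winners pay their critical bids, and losers pay nothing.

When we bound social efficiency, bids equal values, and we discard requests of value zero.

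## III. A Truthful Fixed-Channel Auction Framework

For each class $e$ that occurs, tile the plane by the half-open dyadic squares of side $2^e$, called *cells*. These grids are nested. Number them as *levels* $1,\dots,K$ from finest to coarsest, and keep only the cells that contain a request. Color each cell by its two grid indices modulo 5, using $\chi=25$ colors.

On a channel of class $e$, two requests in the same cell of side $2^e$ conflict. Two requests in different cells of one color do not, since their distance is at least $4\cdot2^e$. In a market with no spatial reuse, we instead let every level consist of one cell, the whole plane, and put $\chi=1$.

A *unit* is a pair $u=(j,Q)$, where $Q$ is a cell in the level of channel $j$. It is *available* to $i$ if $L_i\in Q\cap A_j$. Request $i$ *holds* this unit while it uses $j$. In every schedule, each unit is held by at most one request at a time, apart from finitely many instants that we ignore.

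Call a set of requests *$j$-admissible* if its members lie in $A_j$, their cells in the level of $j$ have one color, and no two members in the same cell overlap in time. Our auction is an instance of the greedy iterative packing of Chekuri and Gamzu [8].

> **Algorithm 1: Greedy fixed-channel auction**
>
> 1. For $j=1,\dots,m$, give channel $j$ to a $j$-admissible set of still unserved requests with maximum total bid. Break ties lexicographically by the indicator vector of the set.
> 2. Charge every winner its critical bid.

**Theorem 1.** *Algorithm 1 is truthful and runs in polynomial time.*

*Proof.* Suppose a winner $i$ raises its bid or shrinks its interval. Sets without $i$ keep their weight and admissibility. Admissible sets containing $i$ remain admissible and do not lose weight. Hence, until $i$ is selected, every step selects the same set as before. So $i$ is selected no later than before, and the auction is truthful.

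Each step solves one weighted interval scheduling problem per cell. To find the payment of $i$, run the algorithm without $i$. For each $j$ with $L_i\in A_j$, subtract from the optimum of step $j$ the largest total bid of then unserved requests that form a $j$-admissible set together with $i$. The least of these differences is the critical bid. ∎

We write $\|\alpha\|$ for the total mass of a measure $\alpha$ on $[0,T]$. A *pricing* of a schedule assigns to each unit $u$ a measure $\mu_u$ with a positive step density, such that
$$b_i\le\mu_u(I_i)\quad\text{for every winner $i$ and every unit $u$ available to $i$.}\tag{1}$$
Put $\|\mu\|=\sum_u\|\mu_u\|$. A market *admits the factor $\rho$* if, for every schedule and every pricing of it, the winners' total bid is at most $\rho\|\mu\|$.

**Theorem 2.** *If a market admits the factor $\rho$, then the social efficiency $\mathrm{ALG}$ of Algorithm 1 satisfies $\mathrm{OPT}_{\rm ret}\le(1+\chi\rho)\,\mathrm{ALG}$.*

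*Proof.* For $u=(j,Q)$, consider the requests that are unserved before step $j$ and to which $u$ is available. Let $a_u$ be the largest total bid of a non-overlapping subfamily.

Cut $[0,T]$ into slices at all endpoints. The slice–interval incidence matrix is totally unimodular. By LP duality, there are nonnegative slice prices of total $a_u$ under which each of these requests costs at least its bid. Spread each price uniformly over its slice, and add $\eta>0$ times Lebesgue measure, to obtain $\mu_u$.

Step $j$ chooses the best color, so it collects at least $\chi^{-1}\sum_Qa_{(j,Q)}$. Thus $\sum_ua_u\le\chi\,\mathrm{ALG}$. Now delete the algorithm's winners from an optimal schedule. Then $\mu$ is a pricing of the remaining schedule, so $\mathrm{OPT}_{\rm ret}\le\mathrm{ALG}+\rho\|\mu\|$. Let $\eta\to0$. ∎

## IV. Upper Bounds on the Retuning Gain

In this section we fix a schedule and a pricing, and "request" means a winner of this schedule. Let $H_{iu}$ be the set of times at which $i$ holds $u$. For a measure $\beta$ with $\beta(I_i)>0$, define the *charge of $i$ to $u$ under $\beta$* as
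$$c_\beta(i,u)=b_i\,\frac{\beta(H_{iu})}{\beta(I_i)}.$$
The charges of $i$ sum to $b_i$ for every choice of $\beta$. Our task is to choose $\beta$ well for each request.

All measures below have bounded densities, and inequalities between measures compare densities almost everywhere. We will often use the fact that a minimal subcover of a finite union of intervals covers each point at most twice.

### A. Charging with a Maximal Inequality

For $\lambda>0$, let $\Omega(\alpha,\beta,\lambda)$ be the union of all relatively open intervals $J\subseteq[0,T]$ with $\alpha(J)>\lambda\beta(J)$. Let $\sigma(\alpha,\beta,\lambda)$ be the measure equal to $\lambda\beta$ on this set and to $\alpha$ outside it. The next lemma is a form of the classical maximal inequality and Calderón–Zygmund decomposition [10].

**Lemma 1.** *Write $\Omega=\Omega(\alpha,\beta,\lambda)$ and $\sigma=\sigma(\alpha,\beta,\lambda)$, and let $I$ be a closed interval.*

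*(a) $\lambda\beta(\Omega)\le2\alpha(\Omega)$.*

*(b) If $I\not\subseteq\Omega$, then $\alpha(I)\le\lambda\beta(I)$ and $\sigma(I)\ge\alpha(I)$.*

*(c) $\sigma\le\lambda\beta$, $\ \|\sigma\|\le2\|\alpha\|$, and $\sigma(I)\ge\min\{\alpha(I),\lambda\beta(I)\}$.*

*Proof.* (a) Cover a compact subset of $\Omega$ by finitely many defining intervals, and sum their inequalities over a minimal subcover. Then take the supremum over compact subsets.

(b) If $\alpha(I)>\lambda\beta(I)$, then a slightly larger relatively open interval shows that $I\subseteq\Omega$. This proves the first claim. For each component $J$ of $\Omega$ that meets $I$, the closure of $I\cap J$ contains a point outside $\Omega$. The first claim gives $\alpha(I\cap J)\le\lambda\beta(I\cap J)$, and summing over $J$ gives the second.

(c) Lebesgue differentiation gives $\alpha\le\lambda\beta$ outside $\Omega$. The other two statements follow from (a) and (b). ∎

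**Lemma 2.** *Let $0<\theta\le1$, and let $X$ be a set of requests with $b_i\le\beta(I_i)$. For every unit $u$,*
$$\sum_{i\in X}c_\beta(i,u)\le\theta\,\beta\Big(\bigcup_{i\in X}H_{iu}\Big)+2\|\mu_u\|\ln\frac1\theta .$$
*If also $b_i>\theta\beta(I_i)$ for all $i\in X$, then the first term is at most $2\|\mu_u\|$.*

*Proof.* Let $Y_\lambda$ be the union of the sets $H_{iu}$ over $i\in X$ with $b_i>\lambda\beta(I_i)$. The sum equals $\int_0^1\beta(Y_\lambda)\,d\lambda$. By (1) and Lemma 1(b), $Y_\lambda\subseteq\Omega(\mu_u,\beta,\lambda)$, so $\beta(Y_\lambda)\le2\|\mu_u\|/\lambda$. Use this bound for $\lambda\ge\theta$, and the trivial bound for $\lambda<\theta$. The case $\lambda=\theta$ gives the last statement. ∎

**Theorem 3.** *If no schedule serves more than $N$ requests at once, the market admits the factor $1+2\ln N$. In particular, without spatial reuse, $\mathrm{OPT}_{\rm ret}\le(2\ln m+2)\,\mathrm{ALG}$.*

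*Proof.* Apply Lemma 2 with $\beta=\sum_u\mu_u$ and $\theta=1/N$, and sum over $u$. At most $N$ units are held at once, so the first terms total at most $\|\mu\|$. Without spatial reuse, we may take $N=m$ and $\chi=1$ in Theorem 2. ∎

Taking $N=n$ shows that the gain is always $O(\log n)$. With spatial reuse, however, $N$ is not bounded in terms of $m$.

### B. Nested License Areas

**Theorem 4.** *If the channels can be numbered so that $R_1\le\dots\le R_m$ and $A_1\subseteq\dots\subseteq A_m$, the market admits the factor 2. Hence $\mathrm{OPT}_{\rm ret}\le51\,\mathrm{ALG}$.*

*Proof.* Make $(j+1,Q')$ the parent of $(j,Q)$ when $Q\subseteq Q'$. The units available to a request form a path to a root of this forest. Let each request enter at the lowest unit of its path, and process the units from the bottom up. A unit keeps a minimal subfamily of the requests reaching it that has the same union of intervals. It passes the other requests to its parent.

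We claim that, at almost every time $t$, the number of active requests passed on by $u$ is at most the number of requests that entered at or below $u$ and hold a proper ancestor of $u$ at time $t$.

By induction, the number of active requests reaching $u$ is at most the number that entered at or below $u$ and hold $u$ or an ancestor of $u$. At most one request holds $u$. If any active request reaches $u$, then $u$ keeps at least one active request. This proves the claim.

The roots therefore pass nothing on, and every request is kept by some unit. The intervals kept by $u$ cover each point at most twice. By (1), their bids total at most $2\|\mu_u\|$. ∎

### C. Sharing One Logarithm

Applying Lemma 2 to $q$ different measures costs $q$ logarithms. The next lemma gives a condition under which one logarithm suffices.

**Lemma 3.** *Let $U$ be a set of units, $\nu=\sum_{u\in U}\mu_u$, and $0<\varepsilon<1$. Let $\varphi_1,\dots,\varphi_q$ be measures of mass at most $4\|\nu\|$. Let each request $i$ in a set $X$ have a type $s(i)\in\{1,\dots,q\}$, such that*

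- *$I_i\subseteq I_{i'}$ implies $s(i)\ge s(i')$;*
- *$\varphi_{s(i)}(I_i)\ge\nu(I_i)$ and $b_i\ge\varepsilon\nu(I_i)$.*

*Then*
$$\sum_{i\in X}\sum_{u\in U}c_{\varphi_{s(i)}}(i,u)=O\big(q+\ln(1/\varepsilon)\big)\,\|\nu\|.$$

*Proof.* **Step 1: partitions.** For $0\le s\le q$, partition $[0,T]$ into closed *pieces* from left to right. End a piece as soon as it contains the interval of a request of type at most $s$, or at $T$. Call this partition $\mathcal P_s$.

Every piece except possibly the last contains such an interval, and no such interval lies in the interior of a piece. This has three consequences.

- (P1) An interval of type $s$ lies within two consecutive pieces of $\mathcal P_{s-1}$, or within one. Otherwise it would contain an interval of smaller type.
- (P2) An interval of type $s$ contains an endpoint of every piece of $\mathcal P_s$ that it meets.
- (P3) A piece of $\mathcal P_s$ overlaps at most two pieces of $\mathcal P_{s-1}$. Otherwise its interior would contain an interval of type at most $s-1$.

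For $t$ in the interior of a piece $J=[a,d]$ of $\mathcal P_s$, put
$$p_{s,u}(t)=\frac{\mu_u(J)}{\nu(J)},\qquad \bar p_{s,u}=\max\{p_{s,u},\varepsilon\},\qquad \omega_s(t)=\frac{\nu(J)}{\min\{\nu([a,t]),\nu([t,d])\}}.$$
Direct integration gives $\int\ln\omega_s\,d\nu=(1+\ln2)\|\nu\|$.

**Step 2: one type.** Fix $s$ and write $\varphi=\varphi_s$. A *window* is a union of two consecutive pieces of $\mathcal P_{s-1}$, or $[0,T]$ if there is only one piece. Almost every point lies in at most two windows. Using (P1), assign each request of type $s$ to a window containing it.

Fix $u\in U$ and a window $W$ to which some request is assigned. For $\lambda\in2^{\mathbb Z}$, consider the requests assigned to $W$ that hold $u$ at some time and satisfy $\lambda<b_i/\varphi(I_i)\le2\lambda$. Let $V_\lambda$ be the union of their intervals. The charge from $W$ to $u$ is at most $\sum_\lambda2\lambda\varphi(V_\lambda)$. Put $\theta=\mu_u(W)/\varphi(W)$. The terms with $\lambda\le\theta$ total at most $4\mu_u(W)$.

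For $\lambda>\theta$, let $Z_\lambda=\{t:p_{s,u}(t)\omega_s(t)\le\lambda/2\}$, and let $I$ be one of the intervals forming $V_\lambda$. Suppose a piece $J\in\mathcal P_s$ contains a point $t\in I\cap Z_\lambda$. By (P2), $\nu(J)\le\omega_s(t)\nu(I\cap J)$, and hence $\mu_u(J)\le\frac\lambda2\nu(I\cap J)$. Summing over such pieces gives
$$\mu_u(I\cap Z_\lambda)\le\tfrac\lambda2\nu(I)\le\tfrac\lambda2\varphi(I).$$
By (1), $\mu_u(I)>\lambda\varphi(I)$, so $\lambda\varphi(I)\le2\mu_u(I\setminus Z_\lambda)$. A minimal subcover now gives $\lambda\varphi(V_\lambda)\le4\mu_u(V_\lambda\setminus Z_\lambda)$. The charge from $W$ to $u$ is therefore at most
$$4\mu_u(W)+8\int_W\#\{\lambda>\theta:\ t\in V_\lambda\setminus Z_\lambda\}\,d\mu_u(t).\tag{2}$$

To bound the count, let $M(t)=\sup_{I\ni t}\varphi(I)/\nu(I)$, the supremum being over intervals. Let $y(t)=\max\{1,M(t),\varphi(W)/\nu(J)\}$, where $J$ is the piece of $\mathcal P_{s-1}$ containing $t$. Every $\lambda$ counted at $t$ satisfies
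$$\lambda>\theta\ge\frac{p_{s-1,u}}{y},\qquad 2\lambda\ge\frac{\varepsilon}{y},\qquad \lambda<2p_{s,u}\,\omega_s.$$
The middle inequality uses $b_i\ge\varepsilon\nu(I_i)$. So the count is at most
$$3+\log_2\omega_s+\log_2y+\log_2^+(\bar p_{s,u}/\bar p_{s-1,u}),$$
where $\log^+$ denotes the positive part of the logarithm.

Neither $\omega_s$ nor $y$ depends on $u$. Lemma 1(a) gives $\int\ln^+M\,d\nu\le\int_1^\infty2\|\varphi\|x^{-2}dx=2\|\varphi\|$. Also, $\nu(J)\ln^+(\varphi(W)/\nu(J))\le\varphi(W)$. Hence $\sum_W\int_W\ln y\,d\nu\le8\|\varphi\|$. Summing (2) over $u$ and $W$ shows that type $s$ charges $O(\|\nu\|+D_s)$ in total, where
$$D_s=\sum_{u\in U}\int\ln^+\frac{\bar p_{s,u}}{\bar p_{s-1,u}}\,d\mu_u .$$

**Step 3: telescoping.** Since $\ln^+x=\ln x+\ln^+(1/x)$, we have
$$\ln^+\frac{\bar p_{s,u}}{\bar p_{s-1,u}}\le\ln\bar p_{s,u}-\ln\bar p_{s-1,u}+\frac{p_{s-1,u}}{p_{s,u}}.$$
For overlapping pieces $J\in\mathcal P_{s-1}$ and $J'\in\mathcal P_s$,
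$$\sum_u\int_{J\cap J'}\frac{p_{s-1,u}}{p_{s,u}}\,d\mu_u\le\sum_u\frac{\mu_u(J)}{\nu(J)}\,\nu(J')=\nu(J').$$
By (P3), these terms total at most $2\|\nu\|$ for each $s$. The logarithms telescope, and $\varepsilon\le\bar p_{s,u}\le1$. Therefore $\sum_sD_s\le(2q+\ln(1/\varepsilon))\|\nu\|$. ∎

### D. Arbitrary License Areas and Radii

We now group the levels into blocks. A request will charge the units below its block through Lemma 3. It will charge the nearby levels through Lemma 2, and the higher levels negligibly.

**Theorem 5.** *A market with $m\ge2$ channels in $K$ classes admits the factor $O(K\log m/\log(K+1))$.*

*Proof.* Set
$$\varepsilon=m^{-2},\qquad g=\lceil K^{1/3}\rceil+1,\qquad r=\lceil4\log_gm\rceil .$$

**Step 1: measures for the cells.** For a cell $Q$ of level $k$, let $\nu_Q$ be the sum of $\mu_u$ over the units of level at most $k$ whose cells lie in $Q$. Define $\psi_Q$ and $\hat\nu_Q$ from the top down. At level $K$, put $\psi_Q=\hat\nu_Q=\nu_Q$. If $Q$ has parent cell $P$, put
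$$\psi_Q=\sigma(\nu_Q,\hat\nu_P,\varepsilon),\qquad\hat\nu_Q=\max\{\nu_Q,\psi_Q\},$$
where the maximum is taken between densities. The definitions and Lemma 1(c) give
$$\varepsilon\nu_Q\le\psi_Q\le\hat\nu_Q,\qquad\|\psi_Q\|\le2\|\nu_Q\|,\qquad\|\hat\nu_Q\|\le3\|\nu_Q\|.$$
Below level $K$, they also give $\psi_Q\le\varepsilon\hat\nu_P$ and $\hat\nu_Q\le\hat\nu_P$.

When a request $i$ is understood, the subscript $k$ refers to its cell of level $k$. By Lemma 1(c),
$$\text{if }b_i\le\nu_k(I_i),\text{ and either }k=K\text{ or }b_i\le\varepsilon\hat\nu_{k+1}(I_i),\text{ then }b_i\le\psi_k(I_i).\tag{3}$$

**Step 2: two charging estimates.** Suppose each request in some set is given a level $k=k(i)$.

*(A) Charges of size at most $\varepsilon\hat\nu_{k+1}(H_{iu})$, made to units $u$ of level greater than $k$, total at most $3\|\mu\|$.*

Fix a cell $P$ of level $k+1$. The requests in $P$ with $k(i)=k$ can hold at most $m$ such units, and they charge each at most $\varepsilon\|\hat\nu_P\|$. Summing over $P$ and $k$ gives at most $3Km\varepsilon\|\mu\|\le3\|\mu\|$.

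*(B) If $m^{-3}\psi_k(I_i)<b_i\le\psi_k(I_i)$ for each request in the set, then the charges under $\psi_k$ to units of level greater than $k-g$ total $O(g\log m)\|\mu\|$.*

Units of level greater than $k$ are covered by (A). A given unit $u$ has its level in $(k-g,k]$ for at most $g$ values of $k$. For each such value, all requests holding $u$ share the same measure $\psi_k$. Lemma 2 bounds their charge by $2(1+3\ln m)\|\mu_u\|$.

**Step 3: shallow requests.** For request $i$, let $h\ge0$ be the least integer such that $h=K$ or $b_i\le\varepsilon\hat\nu_{h+1}(I_i)$. Thus
$$b_i>\varepsilon\hat\nu_k(I_i)\qquad(1\le k\le h).\tag{4}$$
Let $\ell$ be the largest multiple of $g$ not exceeding $h$. Call $i$ *deep* if $\ell>0$ and $b_i\le\nu_\ell(I_i)$, and *shallow* otherwise.

By (1), a shallow request holds only units of level greater than $\ell$, and $\ell>h-g$. If all its units have level greater than $h$, charge it under $\hat\nu_{h+1}$ and use (A). Otherwise $b_i\le\nu_h(I_i)$. Then (3) and (4) give $\varepsilon\psi_h(I_i)<b_i\le\psi_h(I_i)$, and we use (B) with $k=h$. The shallow requests therefore have total bid $O(g\log m)\|\mu\|$.

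**Step 4: types for deep requests.** Call the level-$\ell$ cell of a deep request its *base*. Fix a base $B$ of level $\ell$, and write $\nu=\nu_B$ and $\ell'=\min\{\ell+g-1,K\}$. By (4), the requests with base $B$ satisfy $\varepsilon\nu(I_i)<b_i\le\nu(I_i)$.

Let $\lambda_s=\varepsilon g^s$. For $\ell\le k\le\ell'$, define
$$F_{\ell,0}=[0,T],\qquad F_{k,0}=\Omega(\nu,\hat\nu_k,\varepsilon)\ \ (k>\ell),\qquad F_{k,s}=\Omega(\nu,\psi_k,\lambda_s)\ \ (s\ge1).$$
Since $\psi_k\ge\varepsilon\nu$ and $\lambda_r\ge1/\varepsilon$, the set $F_{k,s}$ is empty for $s\ge r$.

For request $i$, take the largest $k$ with $I_i\subseteq F_{k,0}$, and then the largest $s$ with $I_i\subseteq F_{k,s}$. The pair $(k,s)$ is its type. There are at most $gr$ types. In lexicographic order, passing to a subinterval cannot decrease the type.

A request of type $(k,s)$ satisfies $b_i\le\psi_k(I_i)$. This follows from (3) in each of three cases:

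- If $k=K$, then (3) applies directly.
- If $k<\ell'$, then $I_i\not\subseteq F_{k+1,0}$, so $b_i\le\nu(I_i)\le\varepsilon\hat\nu_{k+1}(I_i)$.
- If $k=\ell'<K$, then $h\le k$, so $b_i\le\varepsilon\hat\nu_{h+1}(I_i)\le\varepsilon\hat\nu_{k+1}(I_i)$.

Charge this request under
$$\varphi_{k,s}=\lambda_s\,\psi_k|_{F_{k,s}}+\sigma(\nu,\psi_k,\lambda_{s+1}).$$
The first summand has mass at most $2\|\nu\|$. For $(k,s)=(\ell,0)$, this holds because $\|\psi_B\|\le2\|\nu\|$. Otherwise it follows from Lemma 1(a), using $\psi_k\le\hat\nu_k$ when $s=0$. By Lemma 1(c), it follows that $\|\varphi_{k,s}\|\le4\|\nu\|$.

Since $I_i\not\subseteq F_{k,s+1}$, Lemma 1(b) gives $\varphi_{k,s}(I_i)\ge\nu(I_i)$. Since $I_i\subseteq F_{k,s}$, we also have
$$\lambda_s\psi_k\le\varphi_{k,s}\le(1+g)\lambda_s\psi_k\quad\text{on }I_i.\tag{5}$$

**Step 5: summation.** Lemma 3 applies to the units that make up $\nu_B$. It bounds the charges to them by $O(gr+\log m)\|\nu_B\|$.

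All remaining charges go to the at most $m$ units of level greater than $\ell$ whose cells contain $B$. Requests with $b_i\le\varphi_{k,s}(I_i)/m$ charge these units at most $\|\varphi_{k,s}\|$ per type, and so at most $4gr\|\nu_B\|$ in total.

For every other request, (5) gives $b_i>m^{-3}\psi_k(I_i)$ and $c_{\varphi_{k,s}}(i,u)\le(1+g)c_{\psi_k}(i,u)$. Since $\ell>k-g$, estimate (B) applies. It bounds these charges, over all bases together, by $O(g^2\log m)\|\mu\|$.

Bases occur in at most $K/g$ levels, and $\sum_B\|\nu_B\|\le\|\mu\|$ in each level. The market therefore admits the factor
$$O\!\left(\frac Kg(gr+\log m)+g^2\log m\right)=O\big(Kr+K^{2/3}\log m\big).$$
Finally, $K\le m$ and $g\ge(K+1)^{1/3}$ give $r=O(\log m/\log(K+1))$, and $K^{2/3}=O(K/\log(K+1))$. ∎

## V. Worst-Case Markets

All requests in this section have value 1, and time is divided into unit slots.

### A. Markets without Spatial Reuse

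**Theorem 6.** *For every $m\ge2$, there is a market with gain at least $\log_2m-1$ that has $m$ channels, equal radii, congruent disks as license areas, and no spatial reuse. One channel change per request suffices.*

*Proof.* Use slots $1,\dots,m$. Create a request for every range of slots $a,\dots,d$ whose length is a power of two. Let $A_j$ be the closed disk of radius $m$ about $(j,0)$, and let $R_j=m$. Place the request at
$$\Big(\tfrac{a+d}2,\ \sqrt{m^2-\big(\tfrac{d-a}2\big)^2}\Big).$$
It may then use exactly the channels $a,\dots,d$, and every two requests conflict. Every request that may use channel $j$ needs slot $j$. Hence $\mathrm{OPT}_{\rm fix}\le m$.

In slot $t$, let the request use whichever of the channels $a$ and $d$ is farther from $t$. A request of length 1 uses channel $t$. A request of length $2^k>1$ uses a channel $j$ with $2^{k-1}\le|j-t|<2^k$. So $t$ and $j$ determine the length, and the sign of $j-t$ tells which endpoint $j$ is. No two requests collide, and all are served.

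Write $m=2^{q+x}$ with $q$ an integer and $0\le x<1$. The gain is at least
$$\frac1m\sum_{k=0}^q(m-2^k+1)\ge q+1-2^{1-x}\ge q+x-1,$$
because $2^{1-x}\le2-x$ on $[0,1]$. ∎

### B. Markets with Several Radius Classes

In the next construction, a channel of small radius carries most of the traffic. Requests occasionally move to channels of larger radius to make room on it.

**Theorem 7.** *Let $K,g\ge2$ and $r\ge1$ be integers. There is a market with $K$ classes and at most $1+2(K-1)g^{r-1}$ channels whose gain is at least*
$$\frac{(K-1)r+1}{1+2(K-1)/g}.$$
*Its license areas are finite unions of disks, and two channel changes per request suffice. For $r=1$, there are exactly $K$ channels, and the license areas can be taken to be concentric disks.*

*Proof.* **Requests.** Let $D=(K-1)r$. Split each word $x\in\mathbb Z_g^D$ into blocks $x^1,\dots,x^{K-1}$ of length $r$. Label $g^D$ slots by these words in lexicographic order. For each $x$ and each $1\le d\le D+1$, create a request $(x,d)$. It asks for the slots that agree with $x$ in the first $d-1$ letters.

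**Geometry.** Let $\Lambda=8g^r$, and read each block as an integer in $[0,g^r)$. Place $(x,d)$ at
$$\Big(\sum_{k=1}^{K-1}x^k\cdot\Lambda^k,\ \frac d{D+1}\Big).$$
For $0\le k<K$, a *$k$-cluster* consists of the requests whose words agree in all blocks after the $k$th. Horizontal distances are at most $\Lambda^{k+1}/8$ within a $k$-cluster, and at least $7\Lambda^{k+1}/8$ between different $k$-clusters. So, on a channel of radius $\Lambda^{k+1}/4$, two requests conflict exactly when they lie in the same $k$-cluster.

**Channels.** The *home* channel has radius $\Lambda/4$ and covers all requests. Each request with $d\le D$ also has one *spare* channel $(k,z,c)$ of radius $\Lambda^{k+1}/4$, defined as follows. Write $d=(k-1)r+e$ with $1\le e\le r$, and let $w=x^k$.

- Obtain $z\in\mathbb Z_g^{r-1}$ by deleting the $e$th letter of $w$, and put $c=0$.
- If $e<r$ and $z_e=w_e$, replace $z_e$ by $w_e+1$ and put $c=1$.

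Then $z$ agrees with $w$ before position $e$, and differs from it at position $e$ when $e<r$. We create only the channels that occur in this way. For each $k$ there are at most $2g^{r-1}$ of them, and exactly one if $r=1$. The license area of a spare channel consists of tiny disks that contain only its own requests.

**A schedule serving everyone.** In slot $y$, an active request $(x,d)$ uses its spare channel if $d\le D$ and $y_d=x_d$. Otherwise it uses the home channel. It thus changes channel at most twice.

For each $x$, only one request uses the home channel in slot $y$. Its index $d$ is the first position where $x$ and $y$ differ, or $D+1$ if $x=y$.

Now suppose $(x,d)$ uses $(k,z,c)$ in slot $y$. Then $x$ and $y$ agree in their first $d$ letters. So $e$ is the first position where $z$ differs from $y^k$, or $r$ if there is none. The letters of $x^k$ after position $e$ can be recovered from $z$ and $c$. Thus the slot and the channel determine $d$ and $x^1,\dots,x^k$, and each $k$-cluster contains at most one such request. The schedule is feasible, so $\mathrm{OPT}_{\rm ret}=(D+1)g^D$.

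**Fixed schedules.** All requests with word $x$ need slot $x$, so the home channel serves at most $g^D$ requests.

Consider two requests with spare channel $(k,z,c)$ whose words agree outside block $k$. They lie in one $k$-cluster, and both need every slot beginning with $x^1\cdots x^{k-1}z$. So this channel serves at most $g^{D-r}$ requests. Altogether,
$$\mathrm{OPT}_{\rm fix}\le g^D+2(K-1)g^{D-1}.$$

**Concentric disks.** For $r=1$, enlarge the area of the $k$th spare channel so that it covers exactly the requests with $d\le k$. Disks with a common center sufficiently far below the horizontal axis achieve this, and a larger one serves for the home channel.

Each request with $d\le k$ contains one of the $g^{k-1}$ time intervals specified by a prefix of length $k-1$. So the channel serves at most $g^{k-1}$ requests in each of the $g^{D-k}$ $k$-clusters. The bound on $\mathrm{OPT}_{\rm fix}$ still holds. ∎

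Taking $K=m$, $r=1$ and $g\to\infty$ gives $G(m,m)\ge m$ with concentric disks. Other choices of the parameters match Theorem 5 over the whole range.

**Theorem 8.** *For $m\ge2$ and $1\le K\le m$,*
$$G(m,K)=\Theta\!\left(\frac{K\log m}{\log(K+1)}\right),$$
*with absolute constants. Algorithm 1 attains the upper bound.*

*Proof.* The upper bound follows from Theorems 2 and 5, since the expression increases with $m$ and with $K$. A market with one channel is covered by Theorem 4.

For $K=1$, Theorem 6 gives $G(m,1)\ge\max\{1,\log_2m-1\}\ge\frac12\log_2m$.

For $K\ge2$, use Theorem 7 with $g=2K$ and $r=\max\{1,\lfloor\log_gm\rfloor\}$. The number of channels is $K\le m$ if $r=1$, and at most $g^r\le m$ otherwise. The gain is at least
$$\frac{(K-1)r}{2}\ge\frac{K\log m}{8\log(2K)}.\qquad∎$$

## VI. Literature Review

Our market model and the requirement of truthfulness in time come from Sun et al. [1], whose allocations keep each winner on one channel. We do not use their approximation results. Algorithm 1 and its monotonicity proof follow Chekuri and Gamzu [8], combined with a standard grid coloring. Our contribution is the comparison with the retuning optimum.

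Kalyanasundaram and Pruhs [5] showed that migration gains only a constant factor on identical machines, and Megow and Zondervan [6] sharpened the constant. The latter also gave fixed-interval instances under restricted assignment on which eliminating migration costs a factor $\Omega(\log m)$ in machines. As observed in [7], the same instances bound throughput. The order of magnitude in Theorem 6 is therefore known, and our instance can be seen as a denser version of theirs.

The closest work is that of Karakostas and Kolliopoulos [7], whose jobs may also have slack. For restricted assignment with weights, they prove the bounds $170\log_2n+410$ and $2m-1$. For fixed intervals with unit weights, they prove $2\log_2m+6$. For fixed intervals, Theorem 3 gives $2\ln m+2$ with arbitrary weights. Their machines have no spatial reuse. Treating each unit as a machine would not yield Theorem 5, because the number of units is not bounded in terms of $m$.

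Two results on online load balancing are related in spirit. Our lower bounds lay out along the time axis the branches of an adversary like that of Azar, Naor and Rom [11]. Bar-Noy, Freund and Naor [12] obtain constant ratios for hierarchical servers, the structure that appears in Theorem 4. The link between maximal functions and entropy that underlies Lemma 3 is the classical $L\log L$ inequality [10].

## VII. Conclusion

For point requests with fixed intervals, we have determined the worst-case retuning gain up to a constant factor for every number of channels and radius classes. It is constant when only the radii differ, logarithmic in $m$ when only the license areas differ, and as large as linear in $m$ when both differ.

Three questions remain open. The first is whether the gain without spatial reuse is $(1+o(1))\log_2m$. The second is whether Theorem 8 holds for intermediate $K$ when each license area is a single disk; we have shown this at $K=1$ and $K=m$. The third is how much of the gain a truthful polynomial-time auction can collect when it is itself allowed to retune.
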